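# TIGHT SUPEREXPONENTIAL BOUNDS FOR BOUND PROPAGATION WITH A FIXED VARIABLE ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheung showed that his recursive version of the bound propagation algorithm of Korovin and Voronkov can make $2^n-2$ variable assignments on a system of linear inequalities in $n$ variables. We prove superexponential lower bounds, and matching upper bounds, for a fixed variable order, any fixed propagation limit, and systems of polynomial size. Every deterministic or randomized rule that selects values without reading the right-hand side or remembering finished recursive calls needs $n^{\Omega(n)}$ assignments in the worst case, and some such rule needs only $n^{O(n)}$. If variables without finite bounds receive the value 0, the worst case is $2^{\Theta(n^2)}$ for bisection and $2^{2^{\Theta(n)}}$ for every rule that selects endpoints of finite intervals. Under the same conventions, Cheung's method for linear programming, started from a finite objective bound, can require doubly exponentially many iterations however the other values are selected.

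**Key words.** bound propagation, linear inequalities, value selection, worst-case complexity, Farkas certificate.

## 1. Introduction

Korovin and Voronkov [7] proposed in 2011 to solve systems of linear inequalities by a search modelled on Boolean satisfiability solvers. Their method tightens bounds by propagation, tries a value for one variable, and turns each failure into a better bound. It leaves open which value to try, and the implementation in Vampire [4] offers several strategies for this choice.

Cheung [2] recast the method as a recursive procedure, called BPA below, that returns a solution or a Farkas certificate. He proved termination and gave an infeasible system in $n$ variables on which one particular run makes $2^n-2$ assignments [2, Corollary 5.1]. That run takes the variables in index order and gives each of them first the value 0 and then a suitably large value. We know of no stronger published lower bound for BPA, and [2] states no upper bound.

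In this paper, we keep the index order and determine how the worst case depends on the choice of values. Call a value rule *local* if it may use the coefficient matrix and the bounds and values in all unfinished calls, but cannot read the right-hand side directly or remember finished calls. Taking the midpoint, the lower bound, a random point, or the simplest rational in the interval are all local choices. For systems of polynomial size and any fixed propagation limit, we obtain the following.

| Choice of values | Worst-case number of assignments |
|---|---|
| best local rule, deterministic or randomized | $n^{\Theta(n)}$ |
| bisection, as defined in Section 2 | $2^{\Theta(n^2)}$ |
| any rule that takes an endpoint when both bounds are finite and 0 when neither is | $2^{2^{\Theta(n)}}$ |

Thus no local rule achieves $2^{O(n)}$ in index order. Some restriction on the choice of values is necessary here, because we also show that every infeasible system has a run with at most $2^n-2$ assignments. The upper bounds in the last two rows hold for arbitrary variable selection.

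The lower bounds come from systems on which BPA returns a certificate that rounds a parameter up to the next point of a fine grid. One construction halves the grid spacing by a reflection, and is reminiscent of the folding used by Ben-Tal and Nemirovski [1]. Another squares the spacing by using one subsystem for two purposes, in the spirit of Davenport and Heintz [3]. Our general upper bound is a quantitative form of Cheung's termination proof and parallels the usual count for Fourier–Motzkin elimination [8]. We also use Yao's averaging argument [9] and the halving technique of query learning (see Hegedűs [5]).

## 2. Preliminaries

As in [2], a system has the form $Ax\ge b$ with $A\in\mathbb R^{m\times n}$. The matrix $A$ consists of a block $B$ followed by $I_n$ and $-I_n$. The last $2n$ inequalities are bounds on the variables and may have right-hand side $-\infty$. We assume that $B$ has no zero row. For $L\ge1$, the system is an *$L$-bit system* if all its finite entries are integers of absolute value at most $2^L$. Logarithms are to base 2.

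We restate Algorithm 2 of [2]. Its parameter $D\ge1$ is the propagation limit. Each bound is stored with multipliers that express it as a nonnegative combination of the input inequalities of the call. Adding two bounds means adding these multipliers.

**Algorithm BPA.**

1. Propagate in passes. A pass takes the rows of $B$ in order. For each variable in a row, it computes the bound implied by the row and the current bounds of the other variables, and keeps it if it is strictly better. Stop at the end of a pass if that pass improved nothing, some bound has been improved at least $D$ times, or some variable has conflicting bounds. If there is a conflict, return the sum of two conflicting bounds.
2. Choose a variable $v$. Write $\ell,u$ for its current bounds.
3. Assign to $v$ a real value $c$ with $\ell\le c\le u$. If $v$ is the only variable, return $c$. Otherwise substitute $c$ for $v$ and call BPA on the other variables with their current bounds.
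4. If the subcall returns a solution, extend it by $c$ and return it. Otherwise its certificate, with $v$ restored, is an inequality $\alpha v\ge\beta$ that $c$ violates. If $\alpha=0$, return it. If not, divide it by $|\alpha|$ and make it the new lower or upper bound of $v$.
5. If $\ell>u$, return the sum of these two bounds. Otherwise go to Step 3.

(Line 7 of Algorithm 1 in [2] has $b$ in place of the current right-hand side $b^p$. We use $b^p$, as the proof of [2, Corollary 3.1] does.)

Every run terminates with a correct answer [2, Theorems 4.1 and 4.2]. A row whose variables have all been fixed is satisfied, because Step 1 turned it into a bound before the last of them was fixed.

We use three properties of runs.

- A run is *ordered* if it always chooses the eligible variable of least index.
- A run has *zero default* if $c=0$ whenever $\ell=-\infty$ and $u=\infty$.
- For an integer $q\ge1$, a run is a *$q$-section run* if, whenever $\ell$ and $u$ are finite, $c=\ell+\frac jq(u-\ell)$ for some $j\in\{0,\dots,q\}$. The choice of $j$ is unrestricted.

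The *history* of a call consists of the variable it has chosen, the successive numerical bounds it has held, and the values it has tried. A deterministic value rule is *local* if $c$ is a function of $A$, $D$, and the histories of the unfinished calls. A randomized local rule is a probability distribution on deterministic ones.

*Bisection* is the local rule that takes $(\ell+u)/2$ if both bounds are finite, $\ell+|\ell|+1$ if only $\ell$ is finite, $u-|u|-1$ if only $u$ is finite, and 0 otherwise. Its runs are 2-section runs with zero default.

## 3. Bound propagation on doubled systems

We first make the behaviour of BPA independent of $D$. Consider a list of inequalities, called rows, in ordered variables $v_1,\dots,v_p$. A row *belongs to* the last variable that occurs in it.

Let SEARCH be the variant of BPA that takes the variables in order and has the following Step 1. The call on $v_j$ starts with the best lower and upper bounds given by the rows belonging to $v_j$, with ties won by the earliest row. If these bounds conflict, it returns their sum.

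The *doubled system* is obtained by substituting $v_j'+v_j''$ for each $v_j$. Its variables are ordered $v_1',v_1'',v_2',v_2'',\dots$, the rows form the block $B$, and all initial bounds are infinite.

**Lemma 3.1.** *For every $D$, an ordered run of BPA on the doubled system performs a run of SEARCH. The call on $v_j'$ makes one assignment and passes on the outcome of its subcall. The call on $v_j''$ is the call of SEARCH on $v_j$, with values and bounds translated by the value of $v_j'$.*

*Proof.* A row containing two unfixed variables without finite bounds yields no finite bound on any variable. We show by induction on the depth that every call starts with all bounds infinite.

In the call on $v_j'$, every row with an unfixed variable contains a pair $v_i',v_i''$ with $i\ge j$. Hence Step 1 changes nothing.

In the call on $v_j''$, the rows belonging to $v_i$ with $i>j$ yield nothing for the same reason. The rows belonging to $v_j$ have $v_j''$ as their only unfixed variable. The first pass therefore finds their best bounds, keeping the earliest row in a tie, and further passes change nothing. These bounds are dropped when $v_j''$ is fixed, which completes the induction.

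It follows that certificates are combinations of rows of $B$ alone. In such a combination, $v_j'$ and $v_j''$ have equal coefficients. Thus every certificate received by the call on $v_j'$ has $\alpha=0$. □

The lemma also applies below any undoubled variables placed in front, provided that no row belongs to them. Indeed, Step 1 changes nothing in the calls on those variables.

From now on, we describe runs in terms of SEARCH. If $\varphi$ is an affine form in the fixed variables, $\bar\varphi$ denotes its current value. The *cut* returned by a call is its certificate with all fixed variables restored. Multiplying a cut or a row by a positive number has no effect on any bound, so we identify cuts that differ by such a factor.

## 4. Systems that round

Let $\mathcal G(t,e)$ be a list of rows in two parameters $t,e$ and some later variables of its own. Every row must belong to one of its own variables. For positive integers $N$ and $W$, we call $\mathcal G$ an *$(N,W)$-rounder* if every run of SEARCH on it with $0\le\bar t<W$ and $\bar e=0$ returns the cut
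$$Nt+e\ \ge\ \lfloor N\bar t\rfloor+1. \tag{1}$$
If this is required only of runs with zero default, we call $\mathcal G$ a rounder *under zero default*. Replacing $e$ by the constant 0 gives a rounder $\mathcal G(t)$ with one parameter, for which $e$ is omitted from (1).

**Lemma 4.1.** *The list $\mathcal T_W(t,e)$ with variables $w_1,\dots,w_{2W}$ and rows*
$$w_P\ge P-2t-e,\qquad w_P\le0\qquad(P=1,\dots,2W)$$
*is a $(2,W)$-rounder.*

*Proof.* The first variable with conflicting bounds is $w_P$ for $P=\lfloor2\bar t\rfloor+1\le 2W$. Its call returns $2t+e\ge P$. The earlier calls have $\alpha=0$ and pass this cut on. □

The next lemma shows that an intermediate variable preserves rounding, whatever values are tried for it.

**Lemma 4.2.** *Suppose that a call on $v$ starts with bounds $0$ and $\bar\varphi\ge0$, the latter from a row $v\le\varphi$. Let $\psi$ be an affine form in the earlier variables with $\bar\psi=0$. If every value $\bar v\in[0,\bar\varphi]$ is answered by the cut $Nv+\psi\ge\lfloor N\bar v\rfloor+1$, then the call returns*
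$$N\varphi+\psi\ge\lfloor N\bar\varphi\rfloor+1.$$

*Proof.* Each answer raises the lower bound to the least multiple of $1/N$ greater than $\bar v$. The call ends when this multiple exceeds $\bar\varphi$. Since $\bar v\le\bar\varphi$, we then have $\lfloor N\bar v\rfloor=\lfloor N\bar\varphi\rfloor$. Eliminating $v$ between the last answer and $v\le\varphi$ gives the stated cut. □

### Reflection

Given $\mathcal G(t)$ and a number $\theta$, define $\mathrm{Ref}_\theta\,\mathcal G(t)$ as follows. Its variables are $y,\tau$, followed by those of $\mathcal G$. Its rows, in order, are
$$y\ge0,\quad y\le1,\quad \tau\ge0,\quad \tau\le t+1+(y-\theta),\quad \tau\le t+1-(y-\theta),\quad \mathcal G(\tau).$$

**Lemma 4.3.** *Let $\mathcal G$ be an $(M,W+1)$-rounder and let $1/M\le\theta\le1-1/M$. Then $\mathrm{Ref}_\theta\,\mathcal G$ is a $(2M,W)$-rounder. For $0\le\bar t<W$, the call on $y$ has the following properties.*

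*(i) A value $\bar y\le\theta$ gives a new lower bound in $(\bar y,\bar y+1/M]$. A value $\bar y>\theta$ gives a new upper bound in $[\bar y-1/M,\bar y)$.*

*(ii) If $M\theta$ is an integer, these bounds are, respectively,*
$$\frac{\lfloor M(\bar t+\bar y)\rfloor+1}{M}-\bar t\qquad\text{and}\qquad\bar t-\frac{\lfloor M(\bar t-\bar y)\rfloor+1}{M}.$$

*(iii) The final lower bound $\ell$ satisfies $\ell-1/M\le\theta<\ell+1/M$.*

*If $\mathcal G$ is a rounder only under zero default, all conclusions hold for runs with zero default.*

*Proof.* The upper bound on $\tau$ is $\bar t+1-|\bar y-\theta|$, which lies in $[0,W+1)$. By Lemma 4.2 with $\psi=0$, the answer to $\bar y\le\theta$ is
$$M(t+1+y-\theta)\ge P,\qquad P=\lfloor M(\bar t+1+\bar y-\theta)\rfloor+1, \tag{2}$$
and the answer to $\bar y>\theta$ is
$$M(t+1-y+\theta)\ge P',\qquad P'=\lfloor M(\bar t+1-\bar y+\theta)\rfloor+1. \tag{3}$$
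Solving for $y$ gives (i) and (ii).

By (i), every new lower bound is at most $\theta+1/M\le1$, and every new upper bound exceeds $\theta-1/M\ge0$. So the final conflict is between a cut (2) and a cut (3), and
$$\theta-1/M<u<\ell\le\theta+1/M.$$
This proves (iii).

The last value tried lay between the previous bounds, so (i) also gives $0<\ell-u\le1/M$. On the other hand, $M(\ell-u)=P+P'-2M(\bar t+1)$. Therefore
$$P+P'=\lfloor2M(\bar t+1)\rfloor+1.$$
The sum of the two cuts is $2M(t+1)\ge P+P'$, which is $2Mt\ge\lfloor2M\bar t\rfloor+1$. □

### Squaring

Given $\mathcal G(t,e)$, define $\mathrm{Sq}\,\mathcal G(t,e)$ as follows. Its variables are $x,\tau,\eta$, followed by those of $\mathcal G$. Its rows, in order, are
$$\tau\ge0,\quad\tau\le t+1,\quad\tau\le t+1-x,\quad\eta\ge0,\quad\eta\le x,\quad\eta\le e,\quad\mathcal G(\tau,\eta).$$

**Lemma 4.4.** *If $\mathcal G$ is an $(N,W+1)$-rounder under zero default, then $\mathrm{Sq}\,\mathcal G$ is an $(N(N+1),W)$-rounder under zero default.*

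*Proof.* Let $0\le\bar t<W$ and $\bar e=0$. First consider any value $\bar x\in[0,\bar t+1]$. The recorded upper bounds are $\tau\le\varphi$ and $\eta\le\psi$, where
$$(\varphi,\psi)=\begin{cases}(t+1,\ x)&\text{if }\bar x=0,\\(t+1-x,\ e)&\text{if }\bar x>0.\end{cases}$$
The first case uses the order of the rows. In both cases, $\bar\psi=0$ and $0\le\bar\varphi<W+1$.

The only admissible value of $\eta$ is 0. The answer $N\tau+\eta\ge\lfloor N\bar\tau\rfloor+1$ conflicts at once with $\eta\le\psi$, so the call on $\eta$ returns $N\tau+\psi\ge\lfloor N\bar\tau\rfloor+1$. By Lemma 4.2, the answer to $\bar x$ is $N\varphi+\psi\ge\lfloor N\bar\varphi\rfloor+1$.

Now follow the call on $x$. No row belongs to $x$, so its first value is 0. The answer is
$$N(t+1)+x\ge P_1,\qquad P_1=\lfloor N(\bar t+1)\rfloor+1. \tag{4}$$
This gives the lower bound $r=P_1-N(\bar t+1)\in(0,1]$.

Let $\bar x\ge r$ be a later value. If $\bar x>\bar t+1$, the bounds on $\tau$ conflict. The answer is then $x\le t+1$, which does not conflict with $r$. Otherwise the answer is
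$$N(t+1-x)+e\ge P_2,\qquad P_2=\lfloor N(\bar t+1-\bar x)\rfloor+1. \tag{5}$$
Both answers are upper bounds on $x$. Hence the final conflict is between (4) and a cut (5).

The conflict means that $P_2>N(\bar t+1-r)$, while $\bar x\ge r$ gives $P_2\le N(\bar t+1-r)+1$. Put $N'=N(N+1)$. Since $N(\bar t+1-r)=N'(\bar t+1)-NP_1$, we obtain
$$NP_1+P_2=\lfloor N'(\bar t+1)\rfloor+1.$$
Adding $N$ times (4) to (5) gives $N'(t+1)+e\ge NP_1+P_2$. This is (1) with $N'$ in place of $N$. □

**Example 4.1.** Take $\mathcal G=\mathcal T_2$ and $\bar t=0.4$. The value $\bar x=0$ gives $2(t+1)+x\ge3$, that is, $x\ge0.2$. The values $1$, $0.55$, $0.3$ then give the upper bounds $0.9$, $0.4$, $-0.1$. The last of these comes from $2(t+1-x)+e\ge3$. Eliminating $x$ yields $6t+e\ge3=\lfloor6\cdot0.4\rfloor+1$.

## 5. Superexponential worst-case running time

Define $N_0=2$ and $N_{j+1}=N_j(N_j+1)$. Since $N_{j+1}\ge N_j^2$ and $N_{j+1}+1\le(N_j+1)^2$, we have
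$$2^{2^k}\le N_k<3^{2^k}.$$

Let $k\ge0$ and $s\ge1$. For $i=1,\dots,s$, put $M_i=2^{i-1}N_k$ and choose $\theta_i\in[1/M_i,1-1/M_i]$. Construct a system $S(k,s,\theta)$ in three stages.

1. Apply $\mathrm{Sq}$ to $\mathcal T_{k+s+1}$ a total of $k$ times, and set $e=0$.
2. Apply $\mathrm{Ref}_{\theta_1},\dots,\mathrm{Ref}_{\theta_s}$ in turn.
3. Set $t=0$ and pass to the doubled system.

Write $y_i$ for the variable $y$ of the $i$th reflection, so that $y_s$ comes first in the variable order. By Section 4, the $i$th reflection is applied to an $(M_i,s+2-i)$-rounder. This holds for all runs if $k=0$, and under zero default in general. A run with zero default returns the cut $0\ge1$, so the system is infeasible.

The system has $10k+8s+4$ variables and $O(k+s)$ inequalities. To reach a prescribed larger number $n$ of variables, we put unused variables in front. All data are integers of size $O(k+s)$, except for the two right-hand sides containing each $\theta_i$. We make those rows integral by scaling them.

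Every assignment to $y_{i+1}$ leaves a nonempty interval for the following variable $\tau$. Consequently,
$$\text{each assignment to }y_{i+1}\text{ causes at least one call on }y_i. \tag{6}$$

**Theorem 5.1.** *Let $D\ge1$ and let $n$ be sufficiently large. Consider the ordered run of BPA under any deterministic or randomized local rule.*

*(a) There is an infeasible $n$-bit system with $n$ variables and $O(n)$ inequalities on which the expected number of assignments is at least $n^{(1/8-o(1))n}$.*

*(b) If the rule has zero default, there is an infeasible $2^n$-bit system with $n$ variables and $O(n)$ inequalities on which it is at least $2^{(1/324-o(1))n^2}$.*

*Proof.* For (a), take $k=0$ and $s=\lfloor(n-4)/8\rfloor$. For (b), take $k=s=\lfloor(n-4)/18\rfloor$. Draw the $\theta_i$ independently and uniformly from
$$\{1/M_i,\ 2/M_i,\ \dots,\ (M_i-1)/M_i\},$$
and multiply the two rows containing $\theta_i$ by $M_i$. The entries then have the stated sizes, and the matrix $A$ does not depend on $\theta$.

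Fix a deterministic local rule, and let $X_i$ be the total number of assignments to $y_i$. By Lemma 4.3, the cut returned by a call on $y_i$ depends only on the value of its parameter. The rows belonging to variables before $y_i$ do not contain $\theta_1,\dots,\theta_i$. By locality and induction along the run, the histories of all calls on variables before $y_i''$ are therefore determined by $\theta_{i+1},\dots,\theta_s$. Condition on these numbers. The number of calls on $y_i$, and the circumstances in which each starts, are now fixed, while $\theta_i$ is still uniform.

Consider one such call. Record, as a binary word, whether each value tried is at most $\theta_i$. By Lemma 4.3(ii), each prefix of this word determines the current bounds. It thus determines whether the call has ended and, if not, the next value. So the possible complete words form a prefix-free set.

By Lemma 4.3(iii), each complete word arises from at most two of the $M_i-1$ values of $\theta_i$. The entropy of the word is therefore at least
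$$\log\frac{M_i-1}{2}\ge\log M_i-2.$$
The expected length of a prefix-free binary word is at least its entropy. Hence the call makes at least $\kappa_i=\max\{1,\log M_i-2\}$ assignments in expectation.

It follows that $\mathbb E X_s\ge\kappa_s$. By (6), also $\mathbb E X_i\ge\kappa_i\,\mathbb E X_{i+1}$ for $i<s$. Thus
$$\mathbb E X_1\ge\kappa_1\cdots\kappa_s.$$
In (a), $M_i=2^i$ and this product is $(s-2)!$. In (b), $\kappa_i\ge2^{k-1}$ and the product is at least $2^{k(k-1)}$.

These estimates hold for every deterministic rule in question, so they hold on average over a randomized rule. Some fixed $\theta$ then attains the average. □

For $q$-section runs, we can drop locality and use explicit systems with small entries. In the next theorem, the choice among the $q+1$ permitted points may use the entire input and the entire past of the run.

**Theorem 5.2.** *Fix an integer $q\ge1$. For all sufficiently large $n$, there is an explicit infeasible $O(\log n)$-bit system with $n$ variables and $O(n)$ inequalities on which, for every $D$, every ordered $q$-section run with zero default makes at least*

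*(a) $2^{2^{n/10-O(1)}}$ assignments if $q=1$;*

*(b) $2^{(1/324-o(1))n^2}$ assignments if $q\ge2$.*

*Proof.* For (a), take $s=1$ and $k=\lfloor(n-12)/10\rfloor$. For (b), take $k=s=\lfloor(n-4)/18\rfloor$. Set every $\theta_i$ to $1/(q+1)$, which is allowed once $N_k\ge q+1$. Multiply the rows containing $\theta_i$ by $q+1$.

Consider a call on $y_i$ and write $M=M_i$. We claim that after $j$ assignments, each of its bounds is within $j/M$ of $q^{-j}\mathbb Z$. This holds for the initial bounds 0 and 1. If it holds after $j$ assignments, the next value is within $j/M$ of $q^{-j-1}\mathbb Z$. By Lemma 4.3(i), the new bound is within $1/M$ of that value. The other bound is unchanged, so the claim follows.

Suppose that the call ends after $j$ assignments. By the claim and Lemma 4.3(iii), $\theta_i$ is within $(j+1)/M$ of $q^{-j}\mathbb Z$. Since $q+1$ does not divide $q^j$, this distance is at least $1/((q+1)q^j)$. Therefore
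$$2^{2^k}\le M\le(j+1)(q+1)q^j.$$

If $q=1$, then $j\ge2^{2^k-1}-1$, which proves (a). If $q\ge2$, the right-hand side is at most $q^{2j+2}$, so $j\ge2^{k-1}/\log q-1$. By (6), the run then makes at least
$$\left(\frac{2^{k-1}}{\log q}-1\right)^k=2^{k^2-O(k)}$$
assignments, which proves (b). □

## 6. Upper bounds

Put $K=2nD+mn$. Step 1 makes at most $K$ improvements: each bound is improved fewer than $D$ times before the last pass, and one pass makes at most $mn$ improvements.

**Proposition 6.1.** *Every run of BPA makes at most $2^{2^n(mD)^{O(1)}}$ assignments.*

*Proof.* Let $\sigma_k$ be the largest number of multiplier vectors that calls on one given set of $k$ variables can return, over all right-hand sides and runs. Put $\sigma_0=0$.

The multipliers after Step 1 are determined by the sequence of pairs (row, variable) at which improvements occurred. There are at most $R=(mn+1)^K$ such sequences. A returned vector is determined by this sequence, a variable $v$, and one of the following:

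- a vector returned by a subcall with $\alpha=0$;
- for each of the two bounds of $v$, either the subcall vector that produced it or the fact that it dates from Step 1.

Hence $\sigma_k+1\le3Rn(\sigma_{k-1}+1)^2$, and so $\sigma_k+1\le(3Rn)^{2^k-1}$.

A call never receives the same vector twice. Indeed, the bounds of the variables other than $v$ do not change after Step 1, so the vector determines a bound on $v$, and all later values satisfy that bound. A call with $k$ variables thus makes at most $\sigma_{k-1}+1$ assignments. The whole run makes at most
$$n\prod_{k=0}^{n-1}(\sigma_k+1)\le n(3Rn)^{2^n}.$$
Since $n\le m$, this has the stated form. □

**Theorem 6.1.** *On an $L$-bit system, BPA with bisection makes at most $2^{n^2}(mDL)^{O(n)}$ assignments, however the variables are chosen.*

*Proof.* We bound in turn the multipliers, the numerical bounds, and the number of assignments in one call.

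Put $Q=(n2^L)^K$. After Step 1, the multipliers of the current inequalities are the columns of a matrix $Z/d$, where $Z$ is a nonnegative integer matrix, $d$ is a positive integer, and $d$ and all column sums of $Z$ are at most $Q$. To see this, start with $Z=I$ and $d=1$. An improvement for $x_j$ from row $i$ multiplies $d$ and the unchanged columns by $|A_{ij}|$. The new column is the old column of row $i$ plus at most $n-1$ old columns, each with an integer weight at most $2^L$. So the maximum of $d$ and the column sums grows by a factor of at most $n2^L$.

Put $G=2^{L+1}Q$ and $g_k=G^{2^k-1}$. We claim that a certificate from a call with $k$ variables is proportional to a nonnegative integer vector with sum at most $g_k$. By induction, every finite bound held after Step 1 has multipliers $Zy/(da)$ of one of two kinds:

- $y$ is a unit vector and $a=1$;
- $y$ is an integer certificate from a subcall, with sum at most $g_{k-1}$, and $a=|\alpha|$ is an integer at most $2^Lg_{k-1}$.

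The sum of two such bounds is proportional to $Z(a'y+ay')$, whose entries sum to at most $Gg_{k-1}^2=g_k$. A certificate returned with $\alpha=0$ is proportional to $Zy$ and obeys the same estimate. This proves the claim. With $\Gamma=G^{2^n}$, both $da$ and the sum of the entries of $Zy$ are always at most $\Gamma$.

Say that a right-hand side has *height at most $h$* if its finite entries have absolute value at most $h$ and a common denominator at most $h$. In a call with such an input, every finite bound held after Step 1 has absolute value and denominator at most $\Gamma h$. Bisection chooses a value $c$ with $|c|\le3\Gamma h$. This value and the finite current right-hand sides have a common denominator at most $2\Gamma^2h$. The input of the subcall therefore has height at most $\Gamma^3h$.

The original input has height at most $\Gamma$. So all finite bounds used in Step 3 have absolute value and denominator at most $\Delta=\Gamma^{3n}$, where
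$$\log\Delta=2^n(mDL)^{O(1)}.$$

A call makes at most one assignment with no finite bound. While only $\ell$ is finite, the first new lower bound exceeds 1, and each further one is more than twice its predecessor. This phase has $O(\log\Delta)$ assignments, and the case where only $u$ is finite is symmetric.

Once both bounds are finite, the interval has length at most $2\Delta$, and each assignment ends the call or at least halves this length. A positive length is at least $\Delta^{-2}$. At length zero, one more assignment ends the call. Every call thus makes $O(\log\Delta)$ assignments, and the run makes at most $n\,(O(\log\Delta))^n$. □

The remaining upper bounds rest on the fact that two well-chosen values suffice to end a call.

**Lemma 6.1.** *Let $I$ be a nonempty closed interval, and let $f:I\to\mathbb R$ have finite range and no fixed point. Suppose that a call has current interval $I$ and that each value $c$ is answered by the new bound $f(c)$, a lower bound if $f(c)>c$ and an upper bound otherwise. Then some sequence of at most two admissible values produces a conflict.*

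*Proof.* If $f(c)\notin I$ for some $c$, that value suffices. Otherwise $f$ maps $I$ into itself, and the least element $c$ of its range satisfies $f(c)>c$. Among all $c$ with $f(c)>c$, choose one for which $r=f(c)$ is largest. Maximality gives $f(r)<r$. The values $c$ and $r$ produce the lower bound $r$ and the upper bound $f(r)$. □

**Theorem 6.2.** *Let $D\ge1$.*

*(a) On every infeasible system, some ordered run makes at most $2^n-2$ assignments.*

*(b) For every $L$, there is a deterministic local rule whose ordered run makes at most $(mL)^{O(n)}$ assignments on every $L$-bit system.*

*Proof.* (a) We use induction on $n$. If Step 1 finds a conflict, as it does for $n=1$, no assignment is made. Otherwise every admissible value leaves an infeasible subsystem. Fix for each value a run on its subsystem with at most $2^{n-1}-2$ assignments.

If one of these runs gives $\alpha=0$, use that value. If none does, the new bounds define a function $f$, which has finite range by the proof of Proposition 6.1. Lemma 6.1 then gives a run with at most $2+2(2^{n-1}-2)=2^n-2$ assignments.

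(b) Fix $A$. In an ordered run, the input of the call on $x_j$ is determined by $b$ and the values of $x_1,\dots,x_{j-1}$. We define the rule for $j=n,n-1,\dots,1$ so that it uses only $A,D,L$, these values, and the history of the current call. For $j=n$, any admissible value will do.

Let $j<n$ and fix the earlier values. The rule for later variables has been defined. So each possible $b$ determines an answer to each admissible value of $x_j$. The answer is "stop" if the subcall returns a solution or $\alpha=0$, and otherwise it is one of finitely many new bounds.

Let $C$ be the set of $L$-bit right-hand sides consistent with the initial interval of this call and its answers so far. It contains the true $b$, and initially $|C|\le2^{(L+2)m}$. The rule proceeds in rounds.

- If there is an admissible value at which no single new bound is the answer for more than half of $C$, try that value.
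- Otherwise the majority answers define a function $f$ as in Lemma 6.1. Try the values given by the lemma, ending the round as soon as an answer differs from $f$.

Each round uses at most two assignments and either ends the call or at least halves $C$. A call therefore makes at most $2(L+2)m+2$ assignments, and the bound follows. □

The rule in (b) is not claimed to be efficiently computable. It shows that Theorem 5.1(a) is optimal up to the constant in the exponent. Combining Theorems 5.1 and 5.2 with the bounds of this section gives the table in the introduction.

**Corollary 6.1.** *Fix $D$, and consider ordered runs on $n$-bit systems with $n$ variables and at most $n^2$ inequalities. The worst-case number of assignments is*

- *$n^{\Theta(n)}$ for the best local rule, in expectation if it is randomized;*
- *$2^{\Theta(n^2)}$ for bisection;*
- *$2^{2^{\Theta(n)}}$ for every rule with zero default that takes an endpoint whenever both bounds are finite.*

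*If $2^n$-bit entries are allowed, the worst case is $2^{\Theta(n^2)}$ both for bisection and for the best local rule with zero default.*

## 7. Linear programming

To minimize $c^{\mathsf T}x$, Cheung [2, Section 6] adds a variable $z$ and the row $z-c^{\mathsf T}x\ge0$. The variable $z$ is chosen first and is always assigned its current lower bound. He uses symbolic large numbers to supply an initial bound. When a finite lower bound on the objective is known, the method can be run with real values alone, and we consider this case.

**Theorem 7.1.** *For every $k\ge0$, there is a linear program with $10k+6$ variables, $O(k+1)$ inequalities, integer data of absolute value $O(k+1)$, and optimal value 1 that has the following property. If the method starts from $z\ge0$, then for every $D$, every ordered run with zero default assigns exactly $N_k+1>2^{2^k}$ values to $z$.*

*Proof.* Let $\mathcal G(t)$ be obtained from $\mathcal T_{k+1}$ by applying $\mathrm{Sq}$ a total of $k$ times and setting $e=0$. It is an $(N_k,1)$-rounder under zero default. Take the doubled form of
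$$\min\{\,t:\ t\ge0,\ \mathcal G(t)\,\}.$$
The added row $t\le z$ belongs to $t$. For $0\le\bar z<1$, Lemma 4.2 shows that the call on $t$ returns
$$N_kz\ge\lfloor N_k\bar z\rfloor+1.$$
So $z$ takes the values $0,1/N_k,2/N_k,\dots,1$ in turn, and the last of these cuts proves that the optimal value is at least 1.

At $z=1$ the system is feasible. Take $t=1$. In each squaring step, set $x=\eta=0$ and let $\tau$ exceed the first parameter by 1. The first parameter of $\mathcal T_{k+1}$ is then $k+1$, so all $w_P$ can be 0. The run therefore ends at $z=1$ with a solution. □

## 8. Final remarks

Our lower bounds apply to any fixed variable order after renaming the variables. They also apply to a selection rule that prefers variables with a finite bound and breaks ties by index, since in our systems only the first unfixed variable can have such a bound. We have not proved a superexponential lower bound for arbitrary dynamic variable selection, or for all value rules that remember finished calls.

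All results concern the recursive algorithm of [2]. We make no claim about solvers that retain derived inequalities, such as conflict resolution [6]. Within BPA, the results show that replacing endpoints by bisection lowers the worst case from doubly exponential to $2^{\Theta(n^2)}$ on systems of polynomial size.
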